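# ON THE CONVERGENCE OF SGD WITH LOSS-SCALED NOISE WITHOUT A LOCAL GROWTH CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a model can fit its data exactly, gradient descent can be perturbed by noise whose variance is proportional to the loss. This noise expels the iterates from every non-global minimum and vanishes at a global one. Existing proofs of almost sure convergence for this method assume a growth condition near the optimum. We determine when smoothness of the loss can replace that condition. First, the diffusion approximation converges for every coercive $L$-smooth loss with minimum zero, below a sharp learning rate given by the Hausdorff dimension of the optimal set. Second, in dimension one the iteration itself converges for every such $C^3$ loss, but can fail for $C^{2,\alpha}$ losses with any $\alpha<1$. Finally, in every dimension $d\ge2$ we give one explicit $C^\infty$ loss on which, for all small learning rates, the diffusion converges almost surely while the iterates are almost surely dense in $\mathbb R^d$.

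## 1 INTRODUCTION

Over-parameterized models reach zero training loss, so the loss itself tells an algorithm whether it has found a global optimum. The paper *On the Convergence of SGD under the Over-parameter Setting*, cited below as [S], exploits this. At randomly chosen steps it adds a Gaussian vector scaled by the square root of the loss $g$. It states almost sure convergence from every initialization, provided that near some optimum $\theta^*$

$$\nabla g(\theta)^T(\theta-\theta^*)\ge c\,|\theta-\theta^*|^{r+1}. \tag{1}$$

Condition (1) forbids local minima close to $\theta^*$. Yet escaping local minima is exactly what the noise is designed to do. This suggests two questions.

1. Is any local condition needed, or does a small learning rate suffice for every smooth enough loss?
2. [S] cautions against replacing SGD by a diffusion at ordinary learning rates. Do the two at least agree about convergence once the learning rate is small?

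**Related Works** For the first question, the closest result besides [S] is by Wojtowytsch (2021a). It gives almost sure global convergence for loss-scaled noise under a Polyak–Łojasiewicz inequality where the loss is small. Engquist et al. (2022) treat a related adaptive noise under local strong convexity. In continuous time, Wojtowytsch (2021b) and Mori et al. (2021) observed that the invariant density is a power of the loss. Wojtowytsch also identified the critical noise level when the optima form a manifold with quadratic growth. We show that the same level guarantees convergence without either hypothesis.

For the second question, Euler schemes can lose the ergodicity of a diffusion when the drift is not globally Lipschitz (Roberts & Tweedie, 1996). Small steps preserve almost sure exponential stability under suitable growth and Lyapunov conditions (Higham et al., 2007). Our examples have globally Lipschitz coefficients, and they fail because discretization breaks reversibility, a defect quantified by Katsoulakis et al. (2014). They adapt the ratchet and "blowtorch" mechanisms of statistical physics (Landauer, 1975; Reimann, 2002). We also use the idea that the tail exponent of a random recursion (Kesten, 1973) depends on curvature (Gürbüzbalaban et al., 2021).

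**Contributions**

1. The diffusion converges almost surely with no local condition.
2. In dimension one, the iteration needs no local condition if $g\in C^3$. No smaller Hölder exponent suffices.
3. In dimension $d\ge2$, even $g\in C^\infty$ does not suffice. One loss defeats all small learning rates and all other parameters of the method.

**Technical Insight** The diffusion is reversible, with conductance $g^{-\beta}$ for a large exponent $\beta$. Lowering the loss only increases this conductance, so a quadratic minimum is the worst case. For the iteration, the exponent at the bottom of a well shifts slightly with the curvature. In dimension one the shifts on the two sides of a well cancel. In higher dimensions a well can be a whole sphere, along which the curvature varies. If the well is deep enough, the slight shift decides *where* the iterate leaves it. We place the exit where the outward barrier is lower than the inward one, and repeat this on spheres shrinking to the optimum.

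## 2 PROBLEM FORMULATION

### 2.1 LOSSES WITH ZERO MINIMUM

Let $J^*=\{\theta\in\mathbb R^d:g(\theta)=0\}$. The following assumption is in force throughout.

**Assumption 2.1.** *The loss satisfies:*

1. *$g\ge0$ and $g(0)=0$;*
2. *$\nabla g$ is $L$-Lipschitz;*
3. *$\theta^T\nabla g(\theta)\ge c_0|\theta|^2$ for some $c_0>0$ and all large $|\theta|$.*

Then $J^*$ is compact, $|\nabla g|^2\le2Lg$, and $g(\theta)\le\frac L2d(\theta,J^*)^2$. In particular, $g$ is the squared error of the Lipschitz model $\sqrt g$.

### 2.2 TWO TYPES OF DYNAMICS

#### 2.2.1 THE ITERATION

We study Equation (5) of [S] with the whole data set as the batch:

$$\theta_{n+1}=\theta_n-\epsilon\Big(\nabla g(\theta_n)+\sqrt{\min\{g(\theta_n),K_0\}}\;\tau_n\mathcal N_n\Big). \tag{2}$$

Here $K_0>0$, the $\mathcal N_n$ are standard Gaussian vectors, and $\tau_n\in\{0,1\}$ equals $1$ with probability $q=1-p_0\in(0,1]$. All these variables are independent. Call $\epsilon$ *admissible* if $0<\epsilon\le\min\{1/4,\,c_0/(2L^2)\}$. Put

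$$\beta=\frac{2}{\epsilon q},$$

so that $\beta\ge8$ for admissible $\epsilon$. We write $\theta'$ for the successor of $\theta$, and $\mathcal DU(\theta)=\mathbb EU(\theta')-U(\theta)$.

A trajectory *converges* if $d(\theta_n,J^*)\to0$. It *wanders* if it visits every open ball infinitely often, in which case $\limsup g(\theta_n)=\infty$.

**Claim 2.1.** *For admissible $\epsilon$, almost every trajectory converges or wanders. Moreover:*

1. *Suppose that from every point of some ball, the trajectory is bounded with probability at least $1/2$. Then it converges almost surely from every initialization.*
2. *Suppose that $J^*=\{0\}$, and that some $U:\mathbb R^d\setminus\{0\}\to[0,\infty)$ tends to infinity at $0$ and satisfies $\mathcal DU\le0$ near $0$. Then the trajectory wanders almost surely from every $\theta_1\ne0$.*

*Proof.* For large $|\theta|$ we have $\mathbb E|\theta'|^2\le(1-\epsilon c_0)|\theta|^2+dK_0$. Hence some open ball $B=B(0,r_0)\supset J^*$ is visited infinitely often. From a compact set disjoint from $J^*$, any given ball is hit in one step with probability bounded below. So almost every non-wandering trajectory visits each such compact set finitely often. This applies in particular to the annulus $\{r_0\le|\theta|\le6r_0\}$.

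The point $\bar\theta=\theta-\epsilon\nabla g(\theta)$ satisfies $|\bar\theta|\ge|\theta|/2$. If $|\theta|\ge6r_0$, a step into $B$ is therefore no more likely than a step into $B(3r_0\bar\theta/|\bar\theta|,r_0)$, which lies in the annulus. By the conditional Borel–Cantelli lemma, a non-wandering trajectory jumps over the annulus into $B$ finitely often. It thus stays in $B$ eventually, and converges.

In case 1, Lévy's zero–one law would force a wandering trajectory to be bounded, which is impossible. In case 2, the iterates almost surely never equal $0$, and a nonnegative supermartingale cannot tend to infinity. $\square$

#### 2.2.2 THE DIFFUSION

Matching the mean and covariance of one step, taken to last time $\epsilon$, gives

$$dY_t=-\nabla g(Y_t)\,dt+\sqrt{\epsilon q\min\{g(Y_t),K_0\}}\,dW_t. \tag{3}$$

Both coefficients are globally Lipschitz.

## 3 MAIN RESULTS

For the diffusion, condition (1) can be dropped entirely. Here $\dim_H$ denotes Hausdorff dimension. Complete proofs of all four theorems are in the appendix.

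**Theorem 3.1.** *If $\epsilon q\,(d-2-\dim_HJ^*)<4$, then from every initialization the solution of (3) satisfies*

$$d(Y_t,J^*)\to0\quad\text{and}\quad g(Y_t)\to0\qquad a.s.$$

*Proof sketch.* The conductance $g^{-\beta}$ is at least a multiple of $d(\cdot,J^*)^{-2\beta}$. A Frostman measure on $J^*$ then shows that $J^*$ has positive capacity. $\square$

The constant is sharp. For $g=|\theta|^2$, the process $\log|Y_t|$ is, near the origin, a Brownian motion with drift $\epsilon q(d-2)/2-2$. So $Y_t$ cannot converge when $\epsilon q(d-2)\ge4$ and $Y_0\neq0$.

The next two theorems locate the regularity threshold for the iteration in dimension one.

**Theorem 3.2.** *Let $d=1$ and $g\in C^3$. For every admissible $\epsilon$ and every initialization, the iteration (2) converges almost surely.*

*Proof sketch.* We correct the scale function $\int g^\beta$ of the diffusion inside deep wells. The remaining error is controlled by the variation of $g'^2/g$ and an integrable logarithm. Both are finite for $C^3$ losses. $\square$

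**Theorem 3.3.** *Let $\alpha\in(0,1)$ and $p_0\in[0,1)$. There is a loss $g\in C^{2,\alpha}(\mathbb R)$ satisfying Assumption 2.1, with $J^*=\{0\}$, and with the following property. For every admissible $\epsilon$ (with $\epsilon<4p_0$ if $p_0>0$) and every $\theta_1\ne0$, the iteration wanders almost surely.*

*If $\alpha<1/4$, the loss can be chosen so that $g(\theta_n)$ converges in law to a strictly positive random variable.*

*Proof sketch.* Each period of an asymmetric ripple biases the iteration by an amount proportional to its curvature. Below $C^3$, there is room for enough periods to outweigh the decrease of the loss. $\square$

Our main result is that no such threshold exists in higher dimensions. Write $s=1/|\theta|$ and $\omega=\theta/|\theta|$. Fix a smooth $\psi:[-1,1]\to\mathbb R$ that vanishes on $[-1,1/2]$ and takes both signs. For $0<|\theta|\le1/2$ set

$$g(\theta)=e^{\Theta-\sqrt s}\big(\sin^2\pi s+e^{-2e^s}\big),\qquad \Theta=\psi(\omega_1\cos\pi s)+\omega_1\sin\pi s. \tag{4}$$

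Thus $g=|f|^2$ for $f=e^{(\Theta-\sqrt s)/2}(\sin\pi s,\,e^{-e^s})$, and $f$ extends smoothly by $f(0)=0$. Extend $f$ smoothly to $\mathbb R^d$ so that $f_2>0$ off the origin and $f=(0,|\theta|)$ for $|\theta|\ge1$. The resulting loss satisfies Assumption 2.1. Among Assumptions 2.1–2.3 of [S], it violates only condition (1).

**Theorem 3.4.** *Let $d\ge2$ and let $g$ be the $C^\infty$ loss (4). For every admissible $\epsilon$, every $p_0\in[0,1)$, every $K_0>0$ and every $\theta_1\ne0$, the iteration (2) wanders almost surely.*

*Proof sketch.* The spheres $s=k\in\mathbb N$ are very deep wells.

**Step 1**: Between consecutive spheres, we normalize the corrected scale function on each ray. This gives a function that equals $k$ on the $k$-th sphere.

**Step 2**: Its drift is negative except at the well bottoms in the region $(-1)^k\omega_1\le1/2$.

**Step 3**: The tail exponent is strictly smaller on a cap outside that region. An angular correction moves the positive drift to this cap, where it is absorbed. $\square$

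On the loss (4), Theorem 3.1 gives almost sure convergence of the diffusion for all small $\epsilon$. Both questions of the introduction therefore have negative answers. Our results give no rates, and the positive ones use exact gradients. They do not decide the case of real-analytic losses in dimension $d\ge2$.

# A APPENDIX

Constants $c,C>0$ may depend on $g,d,\epsilon,q,K_0$ and may change between occurrences. The notation $A\asymp B$ means $cB\le A\le CB$. Outside Section A.2, $\epsilon$ is admissible.

## A.1 AUXILIARY LEMMAS

Let $\xi$ be a standard normal variable independent of $\tau$. Define

$$Z=-\epsilon(2p+\tau\xi),\qquad\Gamma(z)=1+2pz+mz^2,\qquad\Phi(p,m,b)=\mathbb E\int_0^Z|\Gamma(z)|^b\,dz,$$

$$A_2=(\beta-1)\Big(\frac{2\beta-1}{2q\beta}-1\Big)=(\beta-1)\Big(\frac{p_0}{q}-\frac\epsilon4\Big). \tag{5}$$

**Lemma A.1.** *There is a $C^2$ function $b:\mathbb R\to[\beta-\frac12,\beta+\frac12]$, with bounded derivatives and $b(0)=\beta$, such that for small $p,m$*

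$$|\Phi(p,m,b(m))|\le C|p|\,|m-p^2|. \tag{6}$$

*Moreover, $b(m)=\beta+\gamma m^j+o(m^j)$ as $m\downarrow0$, for some $\gamma\ne0$ and $j\in\{1,2\}$.*

*Proof.* For $b>7$, the function $\Phi$ is $C^7$ and odd in $p$. An even $C^6$ function of $p$ is a $C^3$ function of $p^2$ (Whitney, 1943). Hence $\Phi=p\,\Xi(p^2,m,b)$ with $\Xi\in C^3$. Differentiation gives $\Xi(0,0,b)=\epsilon^2q(b-\beta)$.

For small $m\ge0$, solve $\Xi(m,m,b(m))=0$ by the implicit function theorem, and extend $b$ to $\mathbb R$. For $m\ge0$, (6) holds because $\Xi$ is Lipschitz. For $m<0$ it holds because $|\Xi|\le C(p^2+|m|)=C|m-p^2|$.

For the last assertion it suffices to show that $\Xi(m,m,\beta)$ has exact order $m$ or $m^2$. Put $a=2\epsilon m$, $\kappa=2\beta+1$ and $M=1-a-\sqrt{a/(q\beta)}\,\tau\xi$. Integration and Taylor expansion give

$$m\,\Xi(m,m,\beta)=\frac{\mathbb E[\operatorname{sgn}(M)|M|^\kappa]-1}{\kappa}=A_2a^2+A_3a^3+O(a^4).$$

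Indeed, the linear terms cancel, and the quadratic coefficient is

$$\frac{\kappa-1}2-(\kappa-2)+\frac{(\kappa-2)(\kappa-3)}{2q(\kappa-1)}=A_2.$$

If $A_2=0$, then $q=(\kappa-2)/(\kappa-1)$. The moments of $M-1$ of orders three to six then give

$$\begin{aligned}A_3&=-\frac{(\kappa-1)(\kappa-2)}6+\frac{(\kappa-2)(\kappa-3)}2-\frac{(\kappa-3)(\kappa-4)}2+\frac{(\kappa-3)(\kappa-4)(\kappa-5)}{6(\kappa-2)}\\&=-\frac{(\kappa-4)(\kappa-5)}{6(\kappa-2)}.\end{aligned}$$

This is nonzero since $\kappa\ge17$. $\square$

Now let $g\ge0$ be any $C^3$ function on $[-2,2]$. Put $m=g''/2$ and $\mu=(g+|m|^3)^{1/3}$, a local length scale of the kind used by Fefferman & Phong (1978). Where $g>0$, put

$$\sigma=\sqrt g,\qquad p=\sigma',\qquad \ell=1+\log\frac{\mu^3}{g},\qquad v=g^\beta\Big(\frac g{\mu^3}\Big)^{b(m)-\beta}. \tag{7}$$

Set $v=0$ where $g=0$. When $g\le K_0$, the step (2) reads $\theta'=\theta+\sigma Z$.

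**Lemma A.2.** *Let $|\theta|\le1$, with $g(\theta)>0$ and $\mu(\theta)$ small enough. Then $p^2\le C\mu$. Let $\mathcal E$ be an event on which $|Z|\le\sigma^{-1/4}$, with $\mathbb P(\mathcal E^c)\le\sigma^2$. For every nondecreasing $\Lambda$,*

$$\mathbb E\Big[\int_\theta^{\theta+\sigma Z}ve^{-\Lambda};\,\mathcal E\Big]\le\sigma ve^{-\Lambda}\Big(C|p||m-p^2|+C\sigma\ell-c\min\{1,\Delta\Lambda\}\Big). \tag{8}$$

*The right side is evaluated at $\theta$, and $\Delta\Lambda=\Lambda(\theta+\sigma)-\Lambda(\theta-\sigma)$. The constants depend on $g$ only through $\sup|g'''|$, and not on $\Lambda$.*

*Proof.* Since $g(\theta\pm t)\ge0$, we have $|g'|t\le g+|m|t^2+Ct^3$. Take $t=\sigma/\sqrt\mu\le\mu$ to obtain $|g'|\le C\sigma\sqrt\mu$. This proves $p^2\le C\mu$. It also gives $|(\mu^3)'|\le C\mu^2$, so $\mu$ is Lipschitz where it is small.

Let $y=\theta+\sigma z$ with $|z|\le\sigma^{-1/4}$. Then $|y-\theta|\le\sigma^{3/4}=o(\mu)$. Writing $b_y=b(m(y))$, we have

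$$\frac{v(y)}{v(\theta)}=\Big(\frac{g(y)}{g(\theta)}\Big)^{b_y}\Big(\frac{g(\theta)}{\mu(\theta)^3}\Big)^{b_y-b_\theta}\Big(\frac{\mu(\theta)}{\mu(y)}\Big)^{3(b_y-\beta)}.$$

Here $g(y)/g(\theta)=\Gamma(z)+O(\sigma|z|^3)$, $|b_y-b_\theta|\le C\sigma|z|$, and $|b_y-\beta|\le C\mu$. The last two factors are therefore $1+O(\sigma\ell|z|)$, and

$$v(y)/v(\theta)=|\Gamma(z)|^{b(m)}+O\big(\sigma\ell(1+|z|)^C\big).$$

Integrate this and apply (6). Removing the restriction to $\mathcal E$ in the main term costs $O(\sigma)$, by Cauchy–Schwarz. This proves (8) for constant $\Lambda$.

Inserting the factor $e^{\Lambda(\theta)-\Lambda(y)}$ decreases the oriented integral, whatever the sign of $Z$. Each of the events $\mathcal E\cap\{2\le\pm Z\le3\}$ has probability at least $c$. On these events the decrease is at least $c\sigma v\min\{1,|\Lambda(\theta\pm\sigma)-\Lambda(\theta)|\}$. $\square$

## A.2 PROOF OF THEOREM 3.1

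Assume $Y_0\notin J^*$, and let $D$ be its component in $\mathbb R^d\setminus J^*$. On $D$ the generator is

$$\frac{\min\{g,K_0\}}{\beta w}\operatorname{div}(w\nabla\,\cdot\,),\qquad w=\exp\Big(-\beta\int_1^g\frac{dt}{\min\{t,K_0\}}\Big).$$

On bounded sets, $w\ge c\,d(\cdot,J^*)^{-2\beta}$.

Fix a closed ball $B\subset D$. We use the capacity criterion for reversible, locally uniformly elliptic diffusions (Pinsky, 1995; Grigor'yan, 1999). Suppose $\int w|\nabla\phi|^2$ is bounded away from zero over Lipschitz $\phi$ with compact support in $D$ and $\phi=1$ on $B$. Then the diffusion almost surely leaves every compact subset of $D$ for good.

Extend such a $\phi$ by zero, and let $B'$ be a ball containing $B\cup J^*$. For $z\in J^*$ we have $\phi(z)=0$. Integrating along the rays from $z$ that meet $B$ gives

$$c\le\int_{B'}|\nabla\phi(\theta)|\,|\theta-z|^{1-d}\,d\theta.$$

Average over a probability measure $\nu$ on $J^*$. Cauchy–Schwarz and the bound $w(\theta)^{-1/2}\le C|\theta-z|^\beta$ yield

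$$c\le\int w|\nabla\phi|^2\cdot\iint H\,d\nu\,d\nu,\qquad H(z,z')=\int_{B'}\big(|\theta-z||\theta-z'|\big)^{\beta+1-d}d\theta.$$

If $2\beta>d-2$, then $H$ is bounded. Otherwise the hypothesis lets us choose $t$ with $d-2-2\beta<t<\dim_HJ^*$. Then $H\le C|z-z'|^{-t}$, and Frostman's lemma supplies a $\nu$ with $\iint|z-z'|^{-t}d\nu\,d\nu<\infty$. In both cases the criterion applies.

By item 3 of Assumption 2.1, $Y_t$ returns at arbitrarily late times to some large open ball containing $J^*$. The part of its boundary lying in $D$ is compact, so $Y_t$ eventually stays in the ball. For each $\delta>0$, the points of $D$ in the closed ball at distance at least $\delta$ from $J^*$ also form a compact set. Hence $d(Y_t,J^*)\to0$. $\square$

## A.3 PROOF OF THEOREM 3.2

We verify item 1 of Claim 2.1. It is immediate if $J^*$ contains an interval. If some zero $\theta^*$ has $H=g''(\theta^*)>0$, then as $\theta\to\theta^*$

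$$\frac{\mathbb E(\theta'-\theta^*)^2}{(\theta-\theta^*)^2}\to(1-\epsilon H)^2+\frac{\epsilon^2qH}2<1,$$

and the supermartingale maximal inequality applies. So assume that $J^*$ contains no interval and that $m=0$ on $J^*$. Set $p^2=0$ and $\ell=1$ on $J^*$. By Lemma A.2, $p^2$ is continuous.

**Step 1: $p^2$ has finite variation on $[-1,1]$.** It vanishes where $g'=0$. On a component $(a_1,a_2)$ of $\{g'\ne0\}\cap(-1,1)$,

$$(p^2)'=(g'/g)(m-p^2).$$

So $p^2$ is monotone on each subinterval where it differs from $m$. Its variation on $(a_1,a_2)$ is therefore at most the variation of $m$ plus the two endpoint values of $|m-p^2|$. For all but at most two components, $g'$ and $p^2$ vanish at both endpoints. Then $m$ has a zero in between by Rolle's theorem, and the bound is $C(a_2-a_1)$. Sum over the components.

**Step 2: $\ell$ is integrable on $[-1,1]$.** Each $\theta$ with $m(\theta)\ne0$ is the center of an interval $I$ of length $c|m(\theta)|$ on which $m/m(\theta)\in[\frac12,2]$. This lower bound on $|g''|$ gives

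$$\big|\{y\in I:g(y)\le t|m(\theta)|^3\}\big|\le C\sqrt t\,|I|,$$

and hence $\int_I\ell\le C|I|$. Any compact subset of $\{m\ne0\}$ has a finite cover by such intervals with overlap at most two. Where $m=0$ we have $\ell=1$.

**Step 3: a supermartingale.** For $0\le\theta\le1$ and a large constant $K$, define

$$\Lambda(\theta)=K\Big(\operatorname{Var}_{[0,\theta]}p^2+\int_0^\theta\ell\Big),\qquad u(\theta)=\int_0^\theta ve^{-\Lambda}.$$

Define $u$ on $[-1,0]$ by the same construction for the reflected loss, and extend it by constants. It is bounded and continuous, and it vanishes only at $0$.

Take a small $\theta>0$ with $g(\theta)>0$. For $z=\pm1$, Taylor's formula gives

$$p^2(\theta+\sigma z)-p^2(\theta)=\frac{(m-p^2)(2pz+m)}{\Gamma(z)}+O(\sigma).$$

For one of the two signs, $|2pz+m|\ge2|p|$. Also $\ell\asymp\ell(\theta)$ on $[\theta-\sigma,\theta+\sigma]$. Hence $\Delta\Lambda\ge cK(|p||m-p^2|+\sigma\ell)$.

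Let $\mathcal E=\{\tau|\xi|\le\sigma^{-1/4}\}$. Since $\sigma\le C\theta^{3/2}$, the step does not cross $0$ on $\mathcal E$. For $K$ large and $\theta$ small, (8) and $v\ge g^{\beta+1/2}$ give

$$\mathcal Du\le-c\sigma^2v+Ce^{-c\sigma^{-1/2}}\le0.$$

The same holds for $\theta<0$, and zeros of $g$ are fixed points. So $\mathcal Du\le0$ on some interval $(-r,r)$. By the maximal inequality, a trajectory started close enough to $0$ stays in $(-r,r)$ forever with probability at least $1/2$. $\square$

## A.4 PROOF OF THEOREM 3.3

Choose a smooth, positive, $1$-periodic function $G$ such that $I=\int_0^1G'^3/G^2$ is positive if $p_0>0$ and negative if $p_0=0$. A smoothed sawtooth or its reflection will do. By (5), $A_2I>0$.

Fix $\nu>1/(1-\alpha)$. For small $\theta>0$ put

$$\lambda=\theta^\nu,\qquad\eta=\lambda^\alpha,\qquad\phi=-\frac{\theta^{1-\nu}}{\nu-1},\qquad g(\theta)=\lambda^2\eta\,G(\phi).$$

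Extend $g$ to an even function that is smooth and positive off $0$ and equals $\theta^2$ for $|\theta|\ge1$. Since $\phi'=1/\lambda$, we have $|g^{(i)}|\le C\lambda^{2+\alpha-i}$ for $i\le3$. Thus $g\in C^{2,\alpha}$.

With $V=G^\beta$, define the periodic function

$$Q=G^{-\beta-1}\Big(\frac{\epsilon^2}2G'^2V'-\frac{\epsilon^3q}2GG'V''+\frac{\epsilon^4q}8G^2V'''\Big).$$

Using $\int_0^1G'G''/G=I/2$, its mean is

$$\bar Q=\beta I\Big(\frac{\epsilon^2}2-\frac{\epsilon^3q}2(\beta-\tfrac12)+\frac{\epsilon^4q}8(\beta-1)(\beta-\tfrac12)\Big)=\frac{\epsilon^2}2A_2I>0.$$

Let $\chi$ be a periodic solution of $(\epsilon/\beta)\chi'=\bar Q-Q$. Fix $\delta\in(0,1)$ and a small $r>0$. Let $U$ be even and continuous off $0$, equal to zero for $|\theta|\ge r$, with

$$U'(\theta)=-\theta^{-1-\delta}\,V(\phi)\big(1+\eta\chi(\phi)\big)\qquad(0<\theta<r).$$

Then $U\ge0$, and $U\asymp|\theta|^{-\delta}$ near $0$.

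Use the local coordinate $\theta+\lambda y$, $|y|\le1$. Freezing the powers of $\theta$ and linearizing $\phi$ causes relative errors $O(\lambda/\theta)=o(\eta)$, also in the derivatives. Up to such errors, the step is $y=-\epsilon\eta G'-\epsilon\sqrt{\eta G}\,\tau\xi$. Its moments are

$$\begin{gathered}\mathbb Ey=-\epsilon\eta G',\qquad \mathbb Ey^2=\epsilon^2q\eta G+\epsilon^2\eta^2G'^2,\qquad\mathbb E|y|^5=O(\eta^{5/2}),\\ \mathbb Ey^3=-3\epsilon^3q\eta^2GG'+O(\eta^3),\qquad\mathbb Ey^4=3\epsilon^4q\eta^2G^2+O(\eta^3).\end{gathered}$$

Steps with $|y|>1$ contribute $O(e^{-c/\eta})$, because $U$ is integrable. In Taylor's formula the terms of order $\eta$ cancel, since $GV'=\beta G'V$. What remains is

$$\mathcal DU=-\lambda\theta^{-1-\delta}\eta^2G^{\beta+1}\Big(\frac\epsilon\beta\chi'+Q+o(1)\Big)\le-c\,\theta^{\nu(1+2\alpha)-1-\delta}.$$

Item 2 of Claim 2.1 shows that the trajectory wanders.

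If $\alpha<1/4$, we can choose $\nu$ and $\delta$ so that also $\nu(1+2\alpha)<1+\delta$. Then $\mathcal D(U+\theta^2)\le-1$ outside a compact subset of $\mathbb R\setminus\{0\}$, and this drift is bounded on that subset. The chain is Lebesgue-irreducible and aperiodic, and compact subsets of $\mathbb R\setminus\{0\}$ are small sets. By Foster's criterion (Meyn & Tweedie, 2009, Theorems 11.3.4 and 13.0.1), the law of $\theta_n$ converges in total variation to a probability measure on $\mathbb R\setminus\{0\}$. $\square$

## A.5 PROOF OF THEOREM 3.4

We construct the function required by item 2 of Claim 2.1. Write $\theta=\rho\omega$, and let $k$ be the integer nearest to $s=1/\rho$. Put

$$x=s-k,\quad h=e^{-e^k},\quad X=\sqrt{x^2+h^2},\quad\bar\ell=1+|\log X|,\quad\eta=k^4e^{-\sqrt k},\quad\hat\omega=(-1)^k\omega.$$

All estimates are for large $k$, uniformly in $x$ and $\omega$. The quantities in (7) refer to the function $t\mapsto g(t\omega)$ at $t=\rho$.

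**Preliminary estimates.** These hold, with $k$ fixed, for $|x|\le3/4$. If $|x|\le e^{-k}$, then $e^{-e^s}\asymp h$. Otherwise $e^{-e^s}$ and its first three derivatives are $o(x^2)$. Differentiating (4) therefore gives

$$k^2\sigma\asymp\sqrt\eta X,\qquad|\nabla g|^2\le C\eta g,\qquad|m-p^2|\le C\eta\,(X+h^2X^{-2}). \tag{9}$$

The last bound follows from $m-p^2=f\cdot f''+(f_1f_2'-f_2f_1')^2/|f|^2$, with derivatives taken in $\rho$. Also $m=m_k(\omega)+O(\eta|x|)$, where the value at $x=0$ is

$$m_k(\omega)=\pi^2\eta\,e^{\psi(\hat\omega_1)}(1+o(1)). \tag{10}$$

It follows that $\mu^3\asymp g+\eta^3$, that $\ell\le C\bar\ell$, and that $\log(g/\mu^3)=2\log X+O(\sqrt k)$. Define the local exponent $\kappa=\kappa_k(\omega)=2b(m_k(\omega))+1$. Since $b$ is Lipschitz,

$$v=(1+o(1))\,g^\beta X^{\kappa-1-2\beta}. \tag{11}$$

The first two angular derivatives of $\log g$ and $\log\mu$ are $O(1)$, and those of $m$ are $O(\eta)$. Those of $\log v$ are therefore $O(\bar\ell)$.

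Define an increasing function $\Lambda$ of $s$ by

$$\Lambda'(s)=k^{-1/2}\big(X^{-1/2}+h^2X^{-3}+e^{-k}X^{-1}\big).$$

It increases by $O(k^{-1/2})$ across $|x|\le1/2$. Define the radial resistances

$$R_k(\omega)=\int_{1/(k+1)}^{1/k}ve^{-\Lambda}\,d\rho.$$

By (11), $R_k/R_{k-1}=(1+o(1))I_+/I_-$, where

$$I_\pm=\int_0^1\exp\big(\beta\psi(\hat\omega_1\cos\pi t)\pm\beta\hat\omega_1\sin\pi t\big)\sin^{2\beta}(\pi t)\,dt.$$

Hence $R_k\asymp R_{k-1}$, and

$$R_k(\omega)\ge R_{k-1}(\omega)\quad\text{if }\hat\omega_1\ge1/4. \tag{12}$$

Let $\mathcal E=\{\tau|\mathcal N|\le\sigma^{-1/4}\}$. On $\mathcal E$ the step has length at most $\sigma^{3/4}=o(k^{-2})$. The functions $U_0,U_1$ constructed below are bounded by $C(1+1/|\theta|)$, which is locally integrable since $d\ge2$. So $\mathcal E^c$ contributes at most

$$Ce^{-c\sigma^{-1/2}}=o(e^{-2k}X^\kappa) \tag{13}$$

to their drifts.

**Step 1: radial drift.** For $R\in\{R_{k-1},R_k\}$ put

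$$V=ve^{-\Lambda}/R,\qquad F_R(\rho\omega)=\int_\rho^{1/k}V(t\omega)\,dt.$$

By (11), $V\asymp k^2X^{\kappa-1}$ and $|F_R|\le CX^\kappa$. Their first two angular derivatives obey the same upper bounds multiplied by $\bar\ell^2$. On $\mathcal E$, these bounds grow by at most a factor $C(1+|\mathcal N|)^C$ along the step. Indeed, $X$ grows by at most a factor $C(1+|\mathcal N|)$, and $|\omega'-\omega|\,\bar\ell\le1$.

Write $\theta'=\rho'\omega'$. The noise is centered on $\mathcal E$, and the tangential gradient of $g$ is $O(kg)$. With $\xi=\omega^T\mathcal N$, we therefore have on $\mathcal E$

$$\rho'=\rho+\sigma Z+O\big(k\sigma^2(1+|\mathcal N|)^2\big),\qquad|\omega'-\omega|\le Ck\sigma(1+|\mathcal N|),$$

and $\mathbb E[\omega'-\omega;\mathcal E]=O(k^2\sigma^2)$. Decompose

$$F_R(\theta')-F_R(\theta)=\big[F_R(\rho\omega')-F_R(\rho\omega)\big]+\int_{\rho'}^\rho V(t\omega')\,dt.$$

The bracket has mean $O(k^2\sigma^2X^\kappa\bar\ell^2)$ on $\mathcal E$. In the integral, replacing $\omega'$ by $\omega$ and $\rho'$ by $\rho+\sigma Z$ changes the mean by $O(k^3\sigma^2X^{\kappa-1}\bar\ell^2)$. By (9), both errors are $O(k^{-1}\eta X^{\kappa+1}\bar\ell^2)$.

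Apply Lemma A.2 in the variable $-\rho$, where $\Delta\Lambda\asymp\sqrt\eta X\Lambda'=o(1)$. Using (9) and $\bar\ell^2\le CX^{-1/2}$, we obtain

$$\begin{aligned}\mathbb E[F_R(\theta')-F_R(\theta);\mathcal E]&\le\eta X^{\kappa+1}\big(Ck^{-1}\bar\ell^2+C\eta h^2X^{-3}-c\Lambda'\big)\\&\le-3e^{-2k}X^\kappa.\end{aligned} \tag{14}$$

**Step 2: crossing a sphere.** Define $U_0=k+F_{R_k}$ on $k\le s\le k+1$ for all large $k$, and $U_0=0$ elsewhere. Then $U_0\to\infty$ at the origin, and $U_0=k+F_{R_{k-1}}$ on $k-1\le s\le k$.

Take $R$ according to the side of the sphere $s=k$ on which $\theta$ lies. On $\mathcal E$, the increment of $U_0$ equals that of $F_R$ unless the step crosses this sphere. A crossing adds the term

$$\Big(\frac1{R_k(\omega')}-\frac1{R_{k-1}(\omega')}\Big)\,\Big|\int_{\rho'}^{1/k}(ve^{-\Lambda})(t\omega')\,dt\Big|.$$

By (12), this is nonpositive if $\hat\omega_1>1/2$. It is always at most $CX^\kappa(1+|\mathcal N|)^C$. If $|x|>h$, a crossing requires $|\mathcal N|\ge c/\sqrt\eta$. Its expected contribution is then at most $Ce^{-c/\eta}X^\kappa=o(e^{-2k}X^\kappa)$. With (13) and (14),

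$$\mathcal DU_0\le-2e^{-2k}X^\kappa+Ch^\kappa\,\mathbf 1\{|x|\le h,\ \hat\omega_1\le1/2\}. \tag{15}$$

**Step 3: the angular correction.** Let $\gamma$ be as in Lemma A.1. Since $\psi$ takes both signs, there is a closed spherical cap $\mathcal C\subset\{\omega_1>1/2\}$ on which $\gamma\psi(\omega_1)<0$. By Lemma A.1 and (10), there are numbers $\kappa_k^*$ such that

$$\kappa\le\kappa_k^*-c\eta^2\ \text{ if }\hat\omega\in\mathcal C,\qquad\kappa\ge\kappa_k^*+c\eta^2\ \text{ if }\hat\omega_1\le1/2. \tag{16}$$

The depth of the well amplifies this gap: $h^{c\eta^2}\le\exp(-e^{k/2})$.

Let $\omega^*$ be the center of $\mathcal C$. Put $y=\omega^T\omega^*$ and $\varphi=e^K-e^{Ky}\ge0$. On the unit sphere,

$$\Delta_S\varphi=-Ke^{Ky}\big(K(1-y^2)-(d-1)y\big),\qquad|\nabla_S\varphi|=Ke^{Ky}\sqrt{1-y^2}.$$

For large $K$, it follows that

$$\beta^{-1}\Delta_S\varphi+\big(\sup|\nabla_S\Theta|\big)|\nabla_S\varphi|\le-c\quad\text{outside }\mathcal C. \tag{17}$$

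Let $0\le\zeta\le1$ be a cutoff equal to $1$ on $[-\frac14,\frac14]$ and supported in $(-\frac12,\frac12)$. For large $k$ set

$$U_1=h^{\kappa_k^*-2}\,\zeta(x)\,\varphi(\hat\omega),$$

and set $U_1=0$ elsewhere. Let $T=\mathbb E[U_1(\theta')-U_1(\theta);\mathcal E]$. For $|x|\le1/8$, Taylor's formula and (9) give, with $\hat\varphi(\omega)=\varphi(\hat\omega)$,

$$T=h^{\kappa_k^*-2}\,\epsilon gs^2\big(\beta^{-1}\Delta_S\hat\varphi-\nabla_S\Theta\cdot\nabla_S\hat\varphi+o(1)\big),\qquad gs^2\asymp k^{-2}\eta X^2.$$

There are three cases.

- **$|x|\le1/8$ and $\hat\omega\notin\mathcal C$.** By (17), $T\le-ck^{-2}\eta\,h^{\kappa_k^*}$. By (16), the positive term in (15) is at most $Ch^{\kappa_k^*}\exp(-e^{k/2})$, so $T$ absorbs it.
- **$|x|\le1/8$ and $\hat\omega\in\mathcal C$.** The positive term in (15) is absent. Since $X\ge h$, (16) gives $T\le Ch^{\kappa_k^*-\kappa}X^\kappa=o(e^{-2k}X^\kappa)$.
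- **$|x|>1/8$.** The positive term is again absent, and $T\le C\exp(-e^{k-1})=o(e^{-2k}X^\kappa)$.

Together with (13), these show that $\mathcal D(U_0+U_1)\le0$ near the origin. The function $U_0+U_1$ is nonnegative and tends to infinity there. Item 2 of Claim 2.1 completes the proof. $\square$
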